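# On the Limits of Solution-Preserving Reductions for CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanj and Szeider reduced Boolean CSP with a linear number of tuples to $k$-CNF-Sat in subexponential time. They asked for stronger evidence that CSP with unbounded arity or unbounded domain is harder than $k$-CNF-Sat. Their reduction is *solution-preserving*: the solutions of the instances it produces decode to exactly the solutions of the input. We prove unconditional lower bounds for all reductions of this kind, allowing auxiliary variables and unlimited computation.

We show that the linear bound cannot be raised at all. For every $g(n)\to\infty$ and fixed $k$, some Boolean instances with $n$ variables and size at most $n\,g(n)$ need $2^{n-o(n)}$ $k$-CNF formulas with $O(n)$ variables. For fixed arity $r$ and growing domain size $d\le 2^{n^{1/8}}$, we determine the worst-case number of instances of size $nd^\beta$ that are needed: it is $d^{(1-\beta/r\pm o(1))n}$ for $0<\beta<r$. We obtain a similar trade-off for the number of variables in a $k$-CNF encoding.

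These results separate the problems with respect to solution-preserving reductions. They are not lower bounds on running time.

## 1 Introduction

A common way to solve a Constraint Satisfaction Problem (CSP) is to split it into cases and translate each case into a small propositional formula. For an instance with $n$ variables and $d$ values, one extreme is brute force, with $d^n$ trivial cases. The other is a single formula that encodes the whole instance.

Kanj and Szeider [8] (see also [4]) used reductions between these extremes to study when CSP is solvable in subexponential time $d^{o(n)}$. They proved that a Boolean instance with $O(n)$ tuples, of any arity, splits into $2^{\varepsilon n}$ instances of bounded arity [8, Lemma 4]. For general Boolean CSP and for binary CSP over unbounded domains, they gave indications that the problems are harder than $k$-CNF-Sat, and they closed by asking for stronger evidence.

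Their lower bounds assume the Exponential Time Hypothesis (ETH), which was refuted in two preprints of October 2026 (see [6, 11]). Reductions to $k$-CNF-Sat therefore now yield algorithms. In particular, the lemma above solves Boolean CSP with $O(n)$ tuples in subexponential time.

Our aim is to find out how much further such reductions can go. We consider reductions that produce a list of instances, called *queries*, whose solutions decode to exactly the solutions of the input. Queries may have auxiliary variables, and neither the reduction nor the decoding has to be efficient.

**Results.** All statements below concern these solution-preserving reductions, and none uses a complexity assumption. The first shows that the lemma of Kanj and Szeider is optimal. Let $g(N)\to\infty$ be polynomially bounded; it may grow arbitrarily slowly.

1. Some Boolean instances with $N$ variables and size at most $Ng(N)$ need $2^{N-o(N)}$ queries, if each query has size $O(N)$ or has bounded arity and $O(N)$ Boolean variables.

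2. For every $\beta<1$, some such instances need $2^{\Omega(N)}$ queries of size $Ng(N)^\beta$.

For fixed arity $r$ and domain size $d\to\infty$ with $d\le 2^{n^{1/8}}$, we obtain exact exponents.

3. For $0<\beta<r$, the worst-case number of queries of size $nd^\beta$ is $d^{(1-\beta/r\pm o(1))n}$.

4. For $0<\alpha<r/k$, the worst-case number of $k$-CNF queries with $nd^\alpha$ variables is at least $d^{(1-\alpha k/r-o(1))n}$. This is tight when $k\ge3$ is a multiple of $r$.

For example, a translation of binary CSP into 4-CNF needs $nd^{1/2-o(1)}$ variables, even if it may branch into $d^{o(n)}$ cases. Our last two results concern the Sparsification Lemma and reductions that make errors.

5. For fixed $k\geq 3$ and small $\varepsilon\ge N^{-1/2}$, splitting a $k$-CNF formula on $N$ variables into $2^{\varepsilon N}$ queries can require size $\Omega(N\varepsilon^{1-k})$. Thus auxiliary variables improve the Sparsification Lemma by at most a factor polylogarithmic in $1/\varepsilon$.

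6. Result 1, and the lower bounds in 3 and 4 for $r=2$, hold with an arbitrarily small loss in the exponent even if a query may yield subexponentially many spurious solutions per true solution.

A table at the end of the paper collects the main bounds.

## 2 Preliminaries

### 2.1 Constraint satisfiability and nogoods

We use the terminology of [8]. A constraint $(S,R)$ consists of a scope $S$ and a list $R$ of allowed tuples. The *size* of an instance is $\sum|S|\cdot|R|$, which is at least its number of tuples. We write $\mathsf{vars}$ and $\mathsf{dom}$ for the numbers of variables and values, and $\mathrm{Sol}(I)$ for the solution set of $I$. In $r$-CSP all scopes have at most $r$ variables. A $k$-CNF formula is regarded as a Boolean $k$-CSP instance. We write $\log$ for the binary logarithm.

Fix $n$ variables and a domain $D$ with $|D|=d\geq 2$, and let $\Omega=[n]\times D$. We identify $x\in D^n$ with the set $\{(i,x_i):i\in[n]\}\subseteq\Omega$. By the inequality of arithmetic and geometric means,

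$$\text{a subset of $\Omega$ with $an$ elements contains at most $a^n$ assignments.}\tag{1}$$

A *nogood* is a tuple $e\in\Omega^r$, and $x$ *contains* $e$ if all entries of $e$ lie in $x$. A list of nogoods defines an $r$-CSP instance whose solutions are the assignments containing none of them. Indeed, a nogood that gives two values to one variable can be dropped, and any other nogood is a constraint that forbids one tuple. Unused variables receive trivial unary constraints.

We will use the standard *ladder encoding* of the statement that exactly one of $u_1,\dots,u_a$ is true. It has extra variables $v_i=u_1\vee\dots\vee u_i$ and $O(a)$ clauses of width at most 3.

### 2.2 Solution-preserving reductions

A *query* is a pair $(J,z)$, where $J$ is a CSP instance and $z$ is a *label* of $O(n\log n\log d)$ bits. The label can record, for instance, which input variables were fixed or identified. The variables and values of $J$ are numbered consecutively.

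A *decoder* is any function $\pi$ that maps a label $z$ and an assignment $y$ to an element $\pi(z,y)\in D^n$. It may depend on $n$ and $d$, but not on the input instance. The constant in the label length is fixed along with the decoder.

> **Definition.** The *image* of a query $(J,z)$ is $\{\pi(z,y):y\in\mathrm{Sol}(J)\}$. A list of queries is a *cover* of $I$ if the union of their images is $\mathrm{Sol}(I)$. A reduction is *solution-preserving* if, for some decoder, it outputs a cover of every input.

Branching, merging constraints, introducing definitions, the usual SAT encodings of CSP, and the Sparsification Lemma [7] are solution-preserving. So is the reduction in [8, Lemma 4]. Reductions that discard almost all solutions, or that count solutions using cancellation, are not.

For each fixed $\varepsilon>0$, a *serf-reduction* [7, 8] takes time $d^{\varepsilon n}|I|^{O(1)}$ and uses queries with $O(n+\log|I|)$ variables. We allow its decoder and the arity of its queries to depend on $\varepsilon$.

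The next lemma is a form of the Sparsification Lemma. Bounds of this strength are known (see [2, 7] and [6, Section 2.2]); we include a proof for the parameters we need. A set *avoids* a family if it contains no member of the family.

**Lemma 1.** *Fix $k$, and let $h\ge2$. Let $\mathcal H$ be a family of sets of size at most $k$ over a ground set $W$ with $|W|\le nh$. There are at most $16^n$ families, each consisting of $O(nh^k\log^{k-1}h)$ sets of size at most $k$, such that a subset of $W$ avoids $\mathcal H$ if and only if it avoids at least one of them.*

*Proof.* Put $w=|W|$ and $p=1/(2kh\log h)$. Let $\mathcal I$ be a nonempty family of subsets of $W$ that is closed under taking subsets, and let $1\le j\le k$. Call a $j$-set $T\notin\mathcal I$ *critical* for $X\in\mathcal I$ if $X\cup T'\in\mathcal I$ for all $T'\subsetneq T$. Then $T$ is disjoint from $X$, and it is the only subset of $X\cup T$ of size at most $j$ that is not in $\mathcal I$. Hence, fixing an element $v$ of each $T$, the map
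$$(X,T)\mapsto\big((X\cup T)\setminus\{v\},\,v\big)\in\mathcal I\times W$$
is injective.

Choose $X\in\mathcal I$ with probability proportional to $p^{|X|}$. By the injection, the expected number of critical $j$-sets is at most $wp^{1-j}$. Each element lies in $X$ with probability at most $p$. So some $X$ has $|X|\le2pw$ and at most $2wp^{1-j}$ critical $j$-sets.

Let $\mathcal I_X=\{Y:X\cup Y\in\mathcal I\}$. A non-member of $\mathcal I$ of size at most $j$ either is a critical $j$-set or contains a non-member of $\mathcal I_X$ of size at most $j-1$. Apply the preceding step for $j=k,\dots,1$, passing to $\mathcal I_X$ each time. Let $X^*$ be the union of the chosen sets, and let $\mathcal S$ collect the critical sets. In terms of the original $\mathcal I$:

- $X^*\in\mathcal I$, $|X^*|\le2kpw$, and $|\mathcal S|\le4wp^{1-k}$;
- $X^*\cup S\notin\mathcal I$ for all $S\in\mathcal S$;
- every non-member of $\mathcal I$ of size at most $k$ contains a member of $\mathcal S$.

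Now start with $\mathcal I$ equal to the family of sets avoiding $\mathcal H$. While $\mathcal I$ is nonempty, output $\mathcal S$ and delete all supersets of $X^*$ from $\mathcal I$. By the third property, a set that avoids an output family avoids $\mathcal H$. By the second, a set that avoids $\mathcal H$ avoids the family output in the round in which it is deleted. No $X^*$ is chosen twice, so the number of rounds is at most
$$\sum_{i\le2kpw}\binom wi\le(eh\log h)^{n/\log h}\le16^n.\qquad\square$$

The lower bounds use only the following facts about queries.

**Lemma 2.** *Fix $k$ and a decoder, and let $h\ge2$.*

*(i) The queries of size at most $nh$ have at most $n^s$ different images, where $s=O(nh\log h+n\log d)$.*

*(ii) There is a family of at most $n^s$ sets, where $s=O(n(h\log h)^k+n\log d)$, such that the image of every $k$-CSP query with $\mathsf{vars}\cdot\mathsf{dom}\le nh$ is a union of at most $16^n$ of them.*

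*Proof.* There are $n^{O(n\log d)}$ labels.

For (i), we may ignore queries with an empty relation. As in [8], every variable occurs in a scope and every value in a relation. An instance of size at most $nh$ can then be written with $O(nh\log(nh))$ bits.

For (ii), apply Lemma 1 to the variable–value pairs of the query, with $\mathcal H$ the family of its forbidden tuples. For each resulting $\mathcal S$, take the assignments that avoid $\mathcal S$ and decode them. The image is the union of these sets. Each is determined by $z$, $\mathsf{vars}$, $\mathsf{dom}$ and $\mathcal S$, and a member of $\mathcal S$ takes $O(\log(nh))$ bits to write. $\square$

We end this section with a discussion of earlier work. The closest is that of Santhanam and Srinivasan [13]. They showed that some CNF formulas of any superlinear size are not disjunctions of $2^{(1-\varepsilon)n}$ CNF formulas with linearly many clauses *over the same variables*. They also proved a hierarchy among polynomial sizes, and lower bounds against arbitrary families of functions of suitably small cardinality. Theorem 1 below is of this last type. Its new features are the exact exponent and the fact that each nogood pays for $\Omega(\log n)$ bits of description. The latter lets us handle auxiliary variables immediately above linear size. Limits on sparsification without auxiliary variables also follow from Miltersen, Radhakrishnan and Wegener [10].

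Dell and van Melkebeek [5] exclude polynomial-time sparsification unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Their reductions need not preserve solutions, whereas ours may make exponentially many queries, so the results are incomparable.

Several ideas in our proofs are borrowed. The random instances are essentially Model E of Achlioptas et al. [1]. Lemmas 1 and 3 are container statements in the tradition of Kleitman and Winston [9]. The weighting in Lemma 1 follows Campos and Samotij [3], and its injection resembles that of Park and Pham [12]. The repeated removal of a slice in Lemmas 1 and 3 resembles the density-restoring partitions of Göös, Pitassi and Watson [14].

## 3 Random nogoods

In this section we construct instances whose solution sets have no large subset with a short description.

One would like to choose $m$ nogoods at random and take a union bound over all descriptions. However, there are $n^{\Theta(n)}$ queries of linear size, while a large product set can avoid all the nogoods with probability $e^{-O(m)}$. This argument therefore needs $m=\Omega(n\log n)$.

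We treat the two ways of avoiding nogoods separately. A set may use only variable–value pairs among which few nogoods fall; this is controlled by a union bound over subsets of $\Omega$. Otherwise it must miss many nogoods whose entries it does use. After a suitable partition, each such miss has probability at most $n^{-1/2}$.

For a nonempty $B\subseteq D^n$, let $U(B)=\bigcup_{x\in B}x$, so that $n\le|U(B)|\le nd$. Call $B$ *$\eta$-full* if at least a $(1-\eta)$-fraction of the tuples in $U(B)^r$ are contained in some member of $B$.

**Lemma 3.** *Let $0<\eta<1$ and $\ell=r^2\ln d/\eta$. Every $A\subseteq D^n$ has a partition into at most $(nd+1)^\ell$ sets that are $\eta$-full.*

*Proof.* Suppose that $A\ne\emptyset$. For $X\subseteq\Omega$ let $A_X=\{x\in A:X\subseteq x\}$. Among all $X$ with $A_X\ne\emptyset$, choose one that minimizes
$$|U(A_X)|\cdot e^{\eta|X|/r^2}.$$
Comparison with $X=\emptyset$ gives $ne^{\eta|X|/r^2}\le nd$, and so $|X|\le\ell$.

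Let $U=U(A_X)$. If $|P|<r$ and $A_{X\cup P}\ne\emptyset$, then $U(A_{X\cup P})\subseteq U$, and minimality gives
$$|U(A_{X\cup P})|\ge e^{-\eta/r}|U|\ge(1-\eta/r)|U|.$$
Draw $u_1,\dots,u_r$ independently and uniformly from $U$. If some member of $A_X$ contains $u_1,\dots,u_{i-1}$, then with probability at least $1-\eta/r$ some member contains $u_1,\dots,u_i$. Since $(1-\eta/r)^r\ge1-\eta$, the set $A_X$ is $\eta$-full.

Remove $A_X$ from $A$ and repeat. No $X$ is chosen twice, and at most $(nd+1)^\ell$ subsets of $\Omega$ have size at most $\ell$. $\square$

**Theorem 1.** *There is an $n_0$ for which the following holds. Let $n\ge n_0$ and $d,r\ge2$ satisfy $r\ln(nd)\le n^{1/7}$. Put $q=d^r$, and let $s\ge n\log^2q$. For every family $\mathcal A$ of at most $n^s$ subsets of $D^n$, there is a satisfiable $r$-CSP instance $I$, defined by $\lceil nq/r\rceil$ nogoods, such that every $A\in\mathcal A$ with $A\subseteq\mathrm{Sol}(I)$ satisfies*
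$$|A|\le\Big(\frac{2^{14}\,rs}{nq}\Big)^{n/r}\,|\mathrm{Sol}(I)|.$$

*Proof.* Let $\eta=n^{-1/2}$. Before choosing $I$, partition every $A\in\mathcal A$ by Lemma 3. The natural logarithm of the number of parts of $A$ is at most $2\sqrt n\,(r\ln(nd))^2\le2n^{11/14}$. Since $n/r\ge n^{6/7}$, each $A$ has at most $2^{n/r}$ parts when $n$ is large.

Draw $m=\lceil nq/r\rceil$ nogoods independently and uniformly from $\Omega^r$, and let $I$ be the instance they define. Nogoods are counted with multiplicity. Define $a_0$ by $a_0^{r-1}=24r\ln(ed)$. We show that the following three properties hold together with positive probability.

- **(P1)** $|\mathrm{Sol}(I)|\ge(q/5)^{n/r}$.
- **(P2)** If $U\subseteq\Omega$ has $an$ elements and $a\ge a_0$, then at least $na^r/(2r)$ nogoods lie in $U^r$.
- **(P3)** If $B$ is one of the parts and $B\subseteq\mathrm{Sol}(I)$, then fewer than $4s$ nogoods lie in $U(B)^r$.

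For (P1), an assignment contains a random nogood with probability $1/q$. Hence $Z=|\mathrm{Sol}(I)|/d^n$ has mean $\mu=(1-1/q)^m\ge4^{-m/q}\ge4^{-n/r}/\sqrt2$. As $0\le Z\le1$,
$$\Pr[Z\ge\mu/2]\ge\mu/2.\tag{2}$$
For large $n$ we have $d^n\mu/2\ge(q/4)^{n/r}/3\ge(q/5)^{n/r}$. So (P1) holds with probability at least $\mu/2\ge2^{-n}/3$.

For (P2), fix $U$ of size $u=an$ with $a\ge a_0$. The expected number of nogoods in $U^r$ is $m(a/d)^r\ge na^r/r$. By the Chernoff bound, $U$ violates (P2) with probability at most $\exp(-ua^{r-1}/(8r))\le(ed)^{-3u}$. There are at most $(ed)^u$ sets of size $u\ge n$. So (P2) fails with probability at most $\sum_{u\ge n}(ed)^{-2u}\le e^{-2n}$.

For (P3), fix a part $B$ and condition on which of the $m$ draws lie in $U(B)^r$. These draws are independent and uniform in $U(B)^r$. If $B\subseteq\mathrm{Sol}(I)$, none of them is contained in a member of $B$. If there are at least $4s$ of them, this has probability at most $\eta^{4s}=n^{-2s}$, because $B$ is $\eta$-full. There are at most $n^s2^n$ parts in total, and $s\ge n$. So (P3) fails with probability at most $(2/n)^n\le e^{-2n}$.

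Since $2e^{-2n}<2^{-n}/3$, some instance $I$ has all three properties. Let $A\in\mathcal A$ be a subset of $\mathrm{Sol}(I)$, let $B$ be one of its parts, and write $|U(B)|=an$. If $a\ge a_0$, then (P2) and (P3) give $a^r<8rs/n$. Otherwise
$$a^r\le a_0^r\le(24r\ln(ed))^2\le(48\log q)^2\le2304\,s/n.$$
In both cases $a^r\le1152\,rs/n$. By (1), $|B|\le a^n$. Summing over the parts gives $|A|\le(2304\,rs/n)^{n/r}$, and (P1) completes the proof. $\square$

The theorem bounds each set separately. Consequently, covering only a $\theta$-fraction of the solutions lowers the resulting bounds on the number of queries by at most the factor $\theta$.

## 4 Relations between CSP and $k$-CNF-Sat

In this section we bound the number of variables needed to encode CSP with bounded arity. The number of constraints in a query is unrestricted. We call a domain size $d=d(n)$ *admissible* if $d\to\infty$ and $\log d\le n^{1/8}$.

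**Theorem 2.** *Fix $r,k\ge2$ and $0<\alpha<r/k$, and let $d$ be admissible. Consider covers of $r$-CSP instances with $n$ variables and $d$ values by $k$-CSP queries with $\mathsf{vars}\cdot\mathsf{dom}\le nd^\alpha$.*

*(a) For every decoder, some instances need $d^{(1-\alpha k/r-o(1))n}$ queries.*

*(b) If $k\ge3$ is a multiple of $r$, then for a suitable decoder every instance has a cover by $d^{(1-\alpha k/r+o(1))n}$ such queries, all of them $k$-CNF formulas.*

*Proof.* For (a), take the family of Lemma 2(ii) with $h=d^\alpha$, so that $s=nd^{\alpha k+o(1)}$. Let $I$ be the instance that Theorem 1 gives for this family. Each image in a cover of $I$ is a union of at most $16^n$ members of the family, all contained in $\mathrm{Sol}(I)$. The number of queries is therefore at least
$$16^{-n}\big(d^{\,r-\alpha k-o(1)}\big)^{n/r}=d^{(1-\alpha k/r-o(1))n}.$$

For (b), let $b=\lfloor d^\alpha/\log d\rfloor$ and $a=b^{k/r}$. Write $D$ as a union of $\lceil d/a\rceil$ blocks of $a$ values each. We make one query for each way of choosing a block for every variable, and record the choice in the label.

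Represent a value within its block by $k/r$ digits in base $b$. Represent each digit by $b$ Boolean variables with the ladder encoding. A forbidden tuple within the chosen blocks then becomes a clause of width at most $k$. The formula has $O(nb)=o(nd^\alpha)$ variables, and there are $\lceil d/a\rceil^n=d^{(1-\alpha k/r+o(1))n}$ formulas. $\square$

Take $r=2$ and $\alpha=1/(2k)$. The hard instances have size polynomial in $nd$ and need $d^{(3/4-o(1))n}$ queries. Hence there is no solution-preserving serf-reduction from 2-CSP to $k$-CNF-Sat, even one that is allowed $O(n\log d)$ Boolean variables per query.

## 5 Instance size and number of tuples

In this section we measure instances by their size. We begin with bounded arity and then turn to the Boolean domain.

**Theorem 3.** *Fix $r\ge2$ and $0<\beta<r$, and let $d$ be admissible. Consider covers of $r$-CSP instances with $n$ variables and $d$ values by queries of size at most $nd^\beta$. For every decoder, some instances need $d^{(1-\beta/r-o(1))n}$ queries. For a suitable decoder, $d^{(1-\beta/r+o(1))n}$ queries suffice for every instance.*

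*Proof.* The lower bound follows from Lemma 2(i) and Theorem 1, with $s=\Theta(nd^\beta\log d)$.

For the upper bound, let $a=\lfloor d^{\beta/r}/\log d\rfloor$. As before, choose a block of $a$ values for each variable, in all $\lceil d/a\rceil^n$ ways. For each choice, apply Lemma 1 with $k=r$ and $h=a$ to the $na$ remaining variable–value pairs and the forbidden tuples among them. This yields at most $16^n$ families, each with $O(na^r\log^{r-1}a)=O(nd^\beta/\log d)$ sets.

Turn each family into a formula with a Boolean variable for every pair, a clause excluding each set of the family, and a ladder encoding for every input variable. All clauses have bounded width, so the size is at most $nd^\beta$ for large $n$. These formulas form a cover, and their number is at most $(16\lceil d/a\rceil)^n=d^{(1-\beta/r+o(1))n}$. $\square$

In the next two theorems, $g$ is any polynomially bounded function with $g(N)\to\infty$.

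**Theorem 4.** *Fix constants $k,c$ and a decoder. There are Boolean instances with $N$ variables and size at most $Ng(N)$ that need $2^{N-o(N)}$ queries in any cover in which each query either has size at most $cN$ or is a Boolean $k$-CSP instance with at most $cN$ variables.*

*Proof.* Let $b=\lfloor\frac15\log g(N)\rfloor$, $d=2^b$ and $n=\lfloor N/b\rfloor$. Consider a 2-CSP instance $I$ with $n$ variables and $d$ values, defined by $\lceil nd^2/2\rceil$ nogoods. Replace each variable by $b$ bits, and add $N-nb$ variables fixed to 0. A nogood becomes a constraint of arity at most $2b$ with fewer than $d^2$ tuples. The resulting Boolean instance $I'$ has size $O(Nd^4)$, which is at most $Nd^5\le Ng(N)$ for large $N$.

Compose the decoder with the map that reads $N$ bits as an element of $D^n$. Labels have $O(N\log N)=O(n\log n\log d)$ bits, so this gives a decoder for $D^n$. Under it, every cover of $I'$ is a cover of $I$.

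Apply both parts of Lemma 2 with $h=O(\log d)$. Each permitted image is a union of at most $16^n$ members of one family of at most $n^s$ sets, where $s=n\log^{O(1)}d$ and we may assume $s\ge n\log^2(d^2)$. Choose $I$ by Theorem 1 for this family. The number of queries is then at least
$$16^{-n}\big(d^2/\log^{O(1)}d\big)^{n/2}=d^{(1-o(1))n}=2^{N-o(N)}.\qquad\square$$

The number of tuples is at most the size. So Boolean CSP with $Ng(N)$ tuples has no solution-preserving serf-reduction to Boolean CSP of bounded arity, whereas with $O(N)$ tuples it has one by [8, Lemma 4].

Exponentially many queries are needed even for a much smaller decrease in size.

**Theorem 5.** *For every $0<\beta<1$ there is a $\gamma>0$ with the following property. For every decoder and all large $N$, some Boolean instance with $N$ variables and size at most $Ng(N)$ needs $2^{\gamma N}$ queries in any cover by queries of size at most $Ng(N)^\beta$.*

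*Proof.* Fix an integer $d$ with $d\ge4(2d)^\beta$. Let $n=\lfloor N/d\rfloor$ and $r=\lfloor\log_{2d}g(N)\rfloor$, so that $r\to\infty$ and $r=O(\log n)$.

Consider an $r$-CSP instance defined by $\lceil nd^r/r\rceil$ nogoods. Represent each variable by $d$ Boolean variables, with a constraint of $d$ tuples stating that exactly one is true. Fix the remaining $N-nd$ variables to 0. A nogood becomes a clause, which has size at most $r2^r$. For large $N$ the total size is at most $3n(2d)^r\le Ng(N)$.

As in Theorem 4, covers of the Boolean instance give covers of the $r$-CSP instance. The queries have size $O(n(2d)^{\beta r})$, so Lemma 2(i) applies with $s=\Theta(nr(2d)^{\beta r})$. By Theorem 1, some instance needs at least
$$\Big(\frac{d^r}{O(r^2)\,(2d)^{\beta r}}\Big)^{n/r}\ge\Big(\frac{4^r}{O(r^2)}\Big)^{n/r}\ge3^n\ge2^{N/d}$$
queries. We take $\gamma=1/d$. $\square$

For fixed $k$, the Sparsification Lemma gives $2^{\varepsilon N}\mathrm{poly}(N/\varepsilon)$ formulas of size $O(N(\varepsilon^{-1}\log(2/\varepsilon))^{k-1})$; see [6, Section 2.2]. Auxiliary variables can remove at most the logarithmic factors.

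**Theorem 6.** *Fix $k\ge3$ and a decoder. There are $c_0,\varepsilon_0>0$ such that, for all large $N$ and all $N^{-1/2}\le\varepsilon\le\varepsilon_0$, some $k$-CNF formula with $N$ variables has no cover by at most $2^{\varepsilon N}$ queries of size at most $c_0N\varepsilon^{1-k}$.*

*Proof.* Let $d=\lceil1/\varepsilon\rceil$ and $n=\lfloor N/(2d)\rfloor$. Then $\varepsilon N\le5n$ and $\log N=O(\log n)$. Using a Boolean variable for each variable–value pair and the ladder encoding, a $k$-CSP instance with $n$ variables and $d$ values becomes a $k$-CNF formula with $2nd$ variables. Pad it to $N$ variables. Covers of the formula give covers of the instance.

Let $\sigma=cnd^k$ for a constant $0<c<1$. If $\varepsilon_0$ is small enough in terms of $c$ and $k$, then $\sigma\ge N\ge n\log^2(d^k)$. A query of size at most $\sigma$, together with its label of $O(N\log N)$ bits, can be written with $O(\sigma\log n)$ bits. So there are at most $n^{C\sigma}$ images, where $C\ge1$ does not depend on $c$.

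By Theorem 1 with $r=k$, some formula needs at least $(2^{14}kCc)^{-n/k}$ queries. For small $c$ this exceeds $2^{5n}\ge2^{\varepsilon N}$. Finally, $\sigma=\Omega(N\varepsilon^{1-k})$. $\square$

## 6 Spurious solutions

A reduction might relax the input and leave the false answers to be filtered out afterwards. In this section we show that, for binary constraints, subexponentially many false answers per solution do not help.

Call a list of queries a *$\lambda$-loose cover* of $I$ if every solution lies in some image and at least a $1/\lambda$-fraction of each image consists of solutions. An ordinary cover is the case $\lambda=1$.

The partition of Lemma 3 no longer suffices, since an image need not miss any nogood. We use instead the averaging idea behind the Johnson bound in coding theory. If one set is rich in solutions for many instances, then several of these instances have many common solutions. This forces them to share many nogoods, which is very unlikely.

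**Lemma 4.** *Let $\beta>0$ and $0<\varepsilon<1$. There is a $\gamma>0$ such that the following holds for admissible $d$ and large $n$. For every family $\mathcal A$ of at most $n^{nd^\beta}$ subsets of $D^n$, there is a 2-CSP instance $I$, defined by $O(nd^2\log d)$ nogoods, with $|\mathrm{Sol}(I)|\ge d^{(1-\varepsilon)n}$ and such that, for all $A\in\mathcal A$,*
$$|A\cap\mathrm{Sol}(I)|\ge d^{-\gamma n}|A|\quad\Longrightarrow\quad|A|\le d^{(\beta/2+\varepsilon)n}.$$

*Proof.* Put $L=\lceil32/\varepsilon^2\rceil$, $\gamma=\varepsilon/(4L)$, $\delta=(\varepsilon/4)\log d$ and $a_1=d^{\beta/2}$. Let $I$ be defined by $\lceil\delta nd^2\rceil$ independent uniform nogoods from $\Omega^2$. The expected fraction of assignments that are solutions is at least $d^{-\varepsilon n/2}/\sqrt2$. By (2), $I$ has at least $d^{(1-\varepsilon)n}$ solutions with probability at least $d^{-n}$.

Call $U\subseteq\Omega$ *large* if $|U|\ge a_1n$. Call $I$ *dense* if, for every large $U$, at least $\delta|U|^2/(2n)$ nogoods lie in $U^2$. As in (P2), $I$ fails to be dense with probability at most $\sum_{u\ge a_1n}(ed)^ue^{-\delta a_1u/8}\le d^{-2n}$.

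*Claim.* Let $I_1,\dots,I_L$ be independent copies of $I$. The probability that they are all dense and have more than $d^{(\beta/2+\varepsilon/2)n}$ common solutions is at most $\rho=n^{-L\delta nd^\beta/16}$.

To prove the claim, fix a large $U$ of size $u$, and let $T=\lceil L\delta u^2/(2n)\rceil$. If all copies are dense, at least $T$ of their nogoods lie in $U^2$. Condition on which draws lie in $U^2$, suppose that there are at least $T$, and expose the first $T$ in order. Call a draw *wasted* if its two entries are equal or it repeats an earlier one as an unordered pair. Given the earlier draws, this has probability at most
$$(u+2T)/u^2=O(\delta/n)\le n^{-1/2}/4.$$
So at least half are wasted with probability at most $2^T(n^{-1/2}/4)^{T/2}=n^{-T/4}$. Summed over all large $U$, this is at most
$$\sum_{u\ge a_1n}(ed)^u\,n^{-L\delta a_1u/8}\le\rho.$$

Suppose that all copies are dense and that none of these events occurs. Let $G$ be the simple graph on $\Omega$ whose edges are the nogoods of all the copies. Every large $U$ spans at least $L\delta|U|^2/(4n)$ edges, so $G[U]$ has a vertex of degree at least $L\delta|U|/(2n)$.

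A common solution $x$ is an independent set of $G$, and we encode it by the method of Kleitman and Winston [9]. Start with $U=\Omega$. While $U$ is large, take the first vertex $v$ of maximum degree in $G[U]$ and delete it from $U$. If $v\in x$, also record $v$ and delete its neighbors.

Each recorded vertex multiplies $|U|$ by at most $e^{-L\delta/(2n)}$. Hence at most $f=1+2n\ln d/(L\delta)\le1+\varepsilon n/4$ vertices are recorded. They form a partial assignment, so there are at most $2^nd^f$ possible records. The record determines the final $U$. Moreover, $x$ lies in the union of the record and $U$, which has at most $2a_1n$ elements. By (1), the number of common solutions is at most
$$2^nd^f(2a_1)^n\le d^{(\beta/2+\varepsilon/2)n}.$$
This proves the claim.

Now fix $A\in\mathcal A$ with $|A|>d^{(\beta/2+\varepsilon)n}$. Let $E$ be the event that $I$ is dense and $|A\cap\mathrm{Sol}(I)|\ge d^{-\gamma n}|A|$, and let $P=\Pr[E]$. For $x\in A$ put $p_x=\Pr[E\text{ and }x\in\mathrm{Sol}(I)]$. The average of $p_x$ over $A$ is at least $Pd^{-\gamma n}$. The average of $p_x^L$ is the probability that $E$ holds for all $L$ copies and a uniformly random $x\in A$ solves them all. Jensen's inequality and the claim give
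$$P^Ld^{-\varepsilon n/4}\le\frac1{|A|}\sum_{x\in A}p_x^L\le\rho+P^Ld^{-\varepsilon n/2}.$$
Thus $P^L\le2d^{\varepsilon n/4}\rho$, and so $P\le2d^n\,n^{-\delta nd^\beta/16}$.

Since $\delta\to\infty$, the probability that $E$ occurs for some such $A\in\mathcal A$ is at most $2d^nn^{-nd^\beta}\le d^{-2n}$. As $2d^{-2n}<d^{-n}$, some $I$ has enough solutions, is dense, and satisfies none of the events $E$. $\square$

**Theorem 7.** *Let $r=2$, and fix the other constants of Theorems 2–4. For every $\varepsilon>0$ there is a $\gamma>0$ such that the lower bounds of Theorems 2 and 3, with $o(1)$ replaced by $\varepsilon$, hold for $d^{\gamma n}$-loose covers when $n$ is large. Likewise, Theorem 4 holds with the bound $2^{(1-\varepsilon)N}$ for $2^{\gamma N}$-loose covers when $N$ is large.*

*Proof.* We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/4$. In each of the three proofs, every image is a union of at most $16^n$ members of a family of at most $n^{nd^{\beta'}}$ sets, where $\beta'$ is $\alpha k+\varepsilon'$, $\beta+\varepsilon'$ and $\varepsilon'$, respectively. Apply Lemma 4 with $\beta'$ and $\varepsilon'$ to obtain $\gamma'$ and $I$, and let $\gamma=\gamma'/2$.

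Consider an image in a loose cover, and take the set in its union that contains the most solutions. For large $n$, at least a $d^{-\gamma'n}$-fraction of that set consists of solutions. By Lemma 4, the image therefore contains at most $16^nd^{(\beta'/2+\varepsilon')n}$ solutions. Dividing $d^{(1-\varepsilon')n}$ by this quantity gives the three bounds.

In the Boolean case, the encoding used for Theorem 4 turns $I$ into an instance of size $O(Nd^4\log d)$, which is still at most $Ng(N)$. $\square$

## 7 Conclusion

We have answered the question of Kanj and Szeider for solution-preserving reductions. Neither Boolean CSP nor 2-CSP has such a serf-reduction to $k$-CNF-Sat. The obstruction appears as soon as the number of tuples is superlinear or the domain size is unbounded. The table lists the worst-case number of queries, for fixed $r$ and $k$, admissible $d$, and polynomially bounded $g\to\infty$.

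| Input | Queries | Number of queries | Result |
|---|---|---|---|
| Boolean, size $Ng(N)$ | $k$-CNF, $O(N)$ variables | $2^{N-o(N)}$ | Theorem 4 |
| Boolean, size $Ng(N)$ | size $Ng(N)^\beta$, $0<\beta<1$ | $2^{\Omega(N)}$ | Theorem 5 |
| $r$-CSP | size $nd^\beta$, $0<\beta<r$ | $d^{(1-\beta/r\pm o(1))n}$ | Theorem 3 |
| $r$-CSP | $k$-CNF, $nd^\alpha$ variables, $0<\alpha<r/k$, $r\mid k$, $k\ge3$ | $d^{(1-\alpha k/r\pm o(1))n}$ | Theorem 2 |

Two questions remain open. First, Theorem 2 is not known to be tight when $r$ does not divide $k$. For binary CSP and $d^{o(n)}$ queries in 3-CNF, the number of variables lies between $nd^{2/3-o(1)}$ and $O(nd)$.

Second, the algorithms that refute the ETH use cancellation and can handle constraints of very large arity [6]. Our bounds charge such constraints for their full tables, so they do not limit these algorithms. It would be interesting to prove lower bounds when a query is charged only for the total length of its scopes.

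## References

[1] D. Achlioptas, M. Molloy, L. Kirousis, Y. Stamatiou, E. Kranakis, D. Krizanc. Random constraint satisfaction: a more accurate picture. *Constraints* 6, 2001.

[2] C. Calabro, R. Impagliazzo, R. Paturi. A duality between clause width and clause density for SAT. *CCC*, 2006.

[3] M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617.

[4] R. de Haan, I. Kanj, S. Szeider. On the subexponential-time complexity of CSP. *J. Artif. Intell. Res.* 52, 2015.

[5] H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 2014.

[6] S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.

[7] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[8] I. Kanj, S. Szeider. On the subexponential time complexity of CSP. *AAAI*, 2013. arXiv:1304.1996.

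[9] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[10] P. B. Miltersen, J. Radhakrishnan, I. Wegener. On converting CNF to DNF. *Theoret. Comput. Sci.* 347, 2005.

[11] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.

[12] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 2024.

[13] R. Santhanam, S. Srinivasan. On the limits of sparsification. *ICALP*, 2012.

[14] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
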